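# Geometric-Penalty ADMM Recovers Incoherent Low-Rank Data from Sparse Hybrid Noise at a Dimension-Free Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often contain errors in both features and labels, and a standard remedy is to split the observed matrix into a low-rank part and a sparse part. The split is commonly computed by the Alternating Direction Method of Multipliers (ADMM), with a penalty that is multiplied by a fixed $\rho>1$ at every iteration. Existing convergence theorems exclude this schedule or assume unverified limits on the iterates, and the method can stall at a non-optimal point. We prove that, for the nuclear-norm plus $\ell_1$ model, it nevertheless converges to the clean matrix with error $O(\rho^{-k})$ in two standard settings. The results hold for every fixed $\rho>1$, from a zero start and a sufficiently small initial penalty. Let the clean matrix have rank $r$, incoherence $\nu$ and condition number $\kappa$, and let $c_0>0$ be a small constant depending on $\rho$. In the first setting, an adversary corrupts a fraction $c_0/(\nu r\sqrt{\log2\kappa})$ of every row and column, and the $\ell_1$ weight is chosen from an explicit interval. In the second, the matrix is $n\times n$ with $n$ large and $\nu r\kappa\le n^{c_0}$, the weight is the universal $n^{-1/2}$, and a random fraction $c_0/\log2\kappa$ of the entries receive independent symmetric errors with a regular density. Recovery then holds with high probability. As a consequence of the first result, a convex form of Feature and Label Recovery restores both the features and the true labels under sparse hybrid noise.

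## 1 Introduction

Sensors corrupt features and annotators corrupt labels, often within one dataset. Wei et al. [1] call this combination *hybrid noise*. Their method, Feature and Label Recovery (FLR), models the clean features as a low-rank matrix and the clean labels as a linear function of the features. The central question is whether such a procedure returns the clean data. Neither theorem in [1] answers it. One bounds a risk measured against the noisy labels, and the other is a conditional statement about stationary points.

The second gap is shared by much of the low-rank literature. ADMM solvers for these models commonly use the penalty $\mu_k=\mu_0\rho^k$, with $\rho=1.2$ in [1]. The classical guarantees for increasing penalties require $\sum_k1/\mu_k=\infty$ [3, 4], which fails for every $\rho>1$. Analyses of the geometric schedule therefore assume that differences of consecutive iterates, multiplied by $\mu_k$, tend to zero [1, 5, 6]. That assumption cannot simply be removed. Step $k$ moves the iterate by $O(1/\mu_k)$, so the total distance available is finite. The method can stop short of the minimizer even for a $1\times1$ matrix (Proposition 4).

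Our main result is that the geometric schedule is exact in two standard settings of low-rank recovery. The error contracts at the rate at which the penalty grows, whatever the dimension. The proof splits the multiplier into two running sums, one of low-rank errors and one of sparse errors. Each evolves by projection onto a ball whose position is determined by the other. An energy inequality shows that the first sum stays spread out over the entries for all time, and this keeps both sums bounded.

The contributions are as follows.

- **Arbitrary corruptions (Theorem 1).** For an incoherent matrix with sufficiently few corruptions per row and column, the entrywise error is $O(\rho^{-k})$. The iterates never exceed the true rank or the true support. For fixed $\rho$ and bounded condition number, the tolerated fraction has the optimal order $1/r$. The limit assumed in earlier analyses becomes a conclusion for this model.
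- **Random corruptions (Theorem 2).** For bounded condition number and the universal weight $n^{-1/2}$, the method tolerates a constant fraction of random symmetric errors. The rank and incoherence may grow as a small power of $n$.
- **Hybrid noise (Corollary 3).** Under the linear label model of [1] and the assumptions of Theorem 1, the same algorithm recovers the features, and it corrects every label after logarithmically many iterations.

These results concern the classical two-block iteration, applied to a convex form of FLR. We do not analyze the seven-block non-convex iteration of [1].

## 2 Related Work

We review work on each type of noise and then on growing penalties.

### 2.1 Label Noise Learning

Many methods assume clean features and either correct the loss [7] or select reliable examples [8]. Wei et al. [9] instead separate the label matrix into a linear function of the features and a row-sparse error. FLR [1] adds feature recovery to that formulation. We use its structural model.

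### 2.2 Feature Noise Learning

The convex decomposition into low-rank and sparse parts is due to Chandrasekaran et al. [10] and Candès et al. [2]. Its minimizer is exact for an adversarial fraction $O(1/(\nu r))$ of errors per row and column [11]. It is also exact for a constant fraction of random errors, up to rank of order $n/\log^2n$ under suitable incoherence [2]. These theorems describe the minimizer, which a solver with summable steps need not reach. Candès et al. observed that their augmented Lagrangian solver used nearly the same number of iterations in every dimension.

Dimension-free linear rates are known for specially designed non-convex methods [12, 13], with a corrupted fraction of order at most $1/r$. Chen et al. [14] handle a constant random fraction when the rank and condition number are bounded. The fraction in Theorem 2 does not decrease with the rank.

### 2.3 ADMM with Growing Penalties

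The closest work is that of Lin, Chen and Ma [3], whose inexact augmented Lagrangian method is the iteration studied here. They prove convergence to a minimizer when $\sum_k1/\mu_k=\infty$ and show that it may fail otherwise. Aybat and Iyengar [4] use the same condition; see the survey [15].

Linear rates are also available under error bounds, for fixed-penalty ADMM [16], subgradient steps that decay geometrically [17], and ADMM restarted with increasing penalties [18]. Those rates depend on an error-bound constant. For the present objective, the ratio of the Lipschitz constant to the sharpness constant grows with the dimension.

Three ingredients of our proofs have precedents. Netrapalli et al. [12] use row and column sparsity to control singular vectors entrywise. Repeated projection onto a moving convex set is Moreau's sweeping process [19]. Bounding a masked matrix through the spectrum of the mask is a device from matrix completion [20].

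## 3 Stacked Feature and Label Recovery

This section gives the convex model and its solver.

### 3.1 Model Formulation

As in [1], we observe $\tilde X=X+E_f\in\mathbb R^{n\times d}$ and $\tilde Y=Y+E_l\in\mathbb R^{n\times c}$. The matrix $X$ has rank $r$, both label matrices are one-hot, and $Y=XZ$.

For a weight $\omega>0$, put
$$M=[\tilde X,\ \omega\tilde Y],\qquad L^\star=[X,\ \omega Y],\qquad S^\star=[E_f,\ \omega E_l].$$
Since $L^\star=X[I,\ \omega Z]$ has rank $r$, no bilinear constraint is needed. We obtain the program of [2, 10],
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\qquad\text{s.t.}\quad L+S=M.\tag{3.1}$$
Except in Corollary 3, $M=L^\star+S^\star$ denotes a general $n\times m$ matrix.

### 3.2 Optimization

Let $\mathcal D_\tau$ and $\mathcal S_\tau$ denote soft thresholding at level $\tau$ of the singular values and of the entries, respectively.

> **Algorithm 1** (the iteration of [3], with the start and schedule of [1]).
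>
> **Input:** $M$, $\lambda>0$, $\mu_0>0$, $\rho>1$. Set $S_0=\Lambda_0=0$. For $k=0,1,\dots$:
>
> 1. $L_{k+1}=\mathcal D_{1/\mu_k}(M-S_k+\Lambda_k/\mu_k)$.
> 2. $S_{k+1}=\mathcal S_{\lambda/\mu_k}(M-L_{k+1}+\Lambda_k/\mu_k)$.
> 3. $\Lambda_{k+1}=\Lambda_k+\mu_k(M-L_{k+1}-S_{k+1})$.
> 4. $\mu_{k+1}=\rho\mu_k$.

There is no inner loop, restart or cap on the penalty.

#### 3.2.1 Computational Complexity

Under either theorem below, at most $r$ singular values exceed the threshold in step 1. An iteration therefore needs only the leading $r+1$ singular triplets and $O(nmr)$ further operations. We assume exact arithmetic.

## 4 Theoretical Analyses

We state the recovery guarantees and then show that some hypothesis on the problem is necessary. The proofs are in the Appendix.

### 4.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. Let $L^\star$ have rank $r\ge1$, singular vectors $U,V$, and singular values $\sigma_1\ge\dots\ge\sigma_r$ with $\sigma_1/\sigma_r\le\kappa$. It is **$\nu$-incoherent** if
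$$\|U^\top e_i\|^2\le\nu r/n,\qquad\|V^\top e_j\|^2\le\nu r/m\qquad\text{for all }i,j.$$
Necessarily $\nu\ge1$. Define
$$\bar\rho=\frac\rho{\rho-1},\qquad K=1+\frac{\log(48\bar\rho^2\kappa)}{\log\rho}.$$
For fixed $\rho$, we have $K=O(\log2\kappa)$.

### 4.2 Recovery under Arbitrary Corruptions

**Theorem 1.** *Let $L^\star$ be $\nu$-incoherent. Let $\Omega$ be a set with at most $\alpha m$ positions in each row and $\alpha n$ in each column. Suppose that $|S^\star_{ij}|\le\varsigma$ outside $\Omega$, and that*
$$2\nu r\le\lambda\sqrt{nm}\le\frac1{1200\,\rho\sqrt K\,\alpha},\qquad\mu_0\|S^\star\|_\infty\le\lambda.\tag{4.1}$$
*For every $k$ with $200\bar\rho\sqrt{Knm}\,\varsigma\mu_k\le1$, Algorithm 1 satisfies $\operatorname{rank}L_{k+1}\le r$, $\operatorname{supp}S_{k+1}\subseteq\Omega$, and*
$$\|L_{k+1}-L^\star\|\le\frac3{\mu_k},\qquad
\|L_{k+1}-L^\star\|_\infty\le\frac{3\nu r}{\sqrt{nm}\,\mu_k},\qquad
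\|S_{k+1}-S^\star\|_\infty\le\frac{4\lambda}{\mu_k}.$$
*If $\varsigma=0$, these bounds hold for all $k$, and $\mu_k(S_{k+1}-S_k)\to0$.*

Suppose that $\varsigma=0$, and take $\mu_0=\lambda/\beta$ for any upper bound $\beta$ on the size of the corruptions. Then
$$\|L_{k+1}-L^\star\|_\infty\le2\beta\rho^{-k}.$$
This bound involves neither the dimension nor the rank nor the condition number. If $\varsigma>0$, stopping at the last permitted step gives entrywise error $O(\nu r\sqrt K\varsigma)$ for fixed $\rho$.

A valid $\lambda$ exists whenever $\alpha\nu r\le1/(2400\rho\sqrt K)$. The order $1/r$ cannot be improved by any method. A block diagonal matrix with $r$ equal all-one blocks has $\nu=\kappa=1$, and with $\alpha=1/r$ the noise can reverse the sign of an entire block.

### 4.3 Recovery under Random Corruptions

For random errors, the weight can be chosen without knowing $r$, $\nu$ or the noise rate.

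**Theorem 2.** *For every $\rho>1$ there is $c_0>0$, and for every $B>0$ there is $n_0=n_0(\rho,B)$, with the following property. Let $m=n\ge n_0$, and let $L^\star$ be a fixed $\nu$-incoherent matrix. Let the entries of $S^\star$ be independent, equal to zero with probability $1-p$ and distributed as $\xi$ otherwise. Assume that $\xi$ is symmetric, that $\log|\xi|$ has a density bounded by $B$, and that*
$$\nu r\kappa\le n^{c_0},\qquad p\log(2\kappa)\le c_0.$$
*Set $\lambda=n^{-1/2}$. With probability at least $1-n^{-5}$, for every $\mu_0$ with $\mu_0\|S^\star\|_\infty\le\lambda$ and every $k$,*
$$\operatorname{rank}L_{k+1}\le r,\qquad\|L_{k+1}-L^\star\|\le3/\mu_k.$$

Every symmetric unimodal density satisfies the assumption with $B=1$, because a non-increasing density $f$ on $(0,\infty)$ has $xf(x)\le1$. Thus Gaussian, Laplace, uniform and Cauchy errors of any scale are covered. With $\mu_0=\lambda/\beta$, the root mean square error per entry is at most $3\beta\sqrt{2r/n}\,\rho^{-k}$.

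### 4.4 Recovery of Features and Labels

**Corollary 3.** *For every $\rho>1$ there is $c_1>0$ with the following property. In the model of Section 3.1, let $X$ be $\nu$-incoherent with condition number at most $\kappa$. Assume $c\le d$ and*
$$\frac2d\le\alpha\le\frac{c_1}{\nu r\sqrt{\log2\kappa}}.$$
*Suppose that each row of $E_f$ has at most $\alpha d$ nonzero entries, and that each column of $E_f$ and $E_l$ has at most $\alpha n$. Choose*
$$\omega\le\frac1{\sqrt d\,\|Z\|},\qquad\lambda=\frac{4\nu r}{\sqrt{n(d+c)}},\qquad\mu_0\|S^\star\|_\infty\le\lambda,$$
*and write $L_k=[X_k,\ \omega Y_k]$. Then:*

1. *$\|X_{k+1}-X\|_\infty\le2\lambda/\mu_k$ for all $k$.*
2. *Rounding $Y_{k+1}$ gives exactly $Y$ once $\mu_k>4\lambda/\omega$.*
3. *$X_k^\dagger Y_k$ converges to a classifier that agrees with $Z$ on the row space of $X$.*

The wrong labels may depend arbitrarily on the features and on the feature noise. When $r=O(c)$, $\nu$ and $\kappa$ are bounded, and the errors are spread evenly over the classes, a constant fraction of all labels may be wrong.

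### 4.5 Failure without Further Assumptions

Convexity, uniqueness of the minimizer and a small initial penalty do not suffice.

**Proposition 4.** *Let $n=m=1$, $M>0$ and $(1-\lambda)\bar\rho^2<\lambda<1$. The unique minimizer of (3.1) has $S=M$. For every $\mu_0>0$, Algorithm 1 has $\sup_kS_k<M$.*

## 5 Conclusion

ADMM with a geometrically growing penalty recovers an incoherent low-rank matrix from sufficiently sparse corruptions at the rate $\rho^{-k}$, for any fixed $\rho>1$. Applied to stacked features and labels, it gives an exact recovery guarantee under sparse hybrid noise, with no assumption on the iterates.

The constants are conservative, and we report no experiments. Theorem 2 reaches rank $n^{c_0}$, which is short of the range in which the convex minimizer is known to be exact. Closing that gap and analyzing the non-convex iteration of [1] are left open.

## A Supplementary Material

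### A.1 Splitting the Multiplier

Let $\Pi(A)=A-\mathcal D_1(A)$ be the projection onto the spectral unit ball. Let $\operatorname{clip}(A)=A-\mathcal S_\lambda(A)$ truncate the entries to $[-\lambda,\lambda]$. Put $t_k=\sum_{j<k}\mu_j$, so that $t_{k+1}\le\bar\rho\mu_k$. Define
$$G_k=\sum_{j<k}\mu_j(L^\star-L_{j+1}),\qquad
\Sigma_k=\sum_{j<k}\mu_j(S^\star-S_{j+1}),\qquad
W_k=\Sigma_k+\mu_k(S^\star-S_k).$$
Then $\Lambda_k=G_k+\Sigma_k$. Step 1 reads $\mu_kL_{k+1}=\mathcal D_1(A_k)$, where $A_k=\mu_kL^\star+G_k+W_k$. Steps 2 and 3 give $\Lambda_{k+1}=\operatorname{clip}(\mu_kS^\star+\Sigma_k+G_{k+1})$. Hence
$$G_{k+1}=\Pi(A_k)-W_k=G_k+\mu_kL^\star-\mathcal D_1(A_k),\tag{A.1}$$
$$\Sigma_{k+1}=\operatorname{clip}(\mu_kS^\star+\Sigma_k+G_{k+1})-G_{k+1},\tag{A.2}$$
$$W_0=\mu_0S^\star,\qquad W_k=(1+\rho)\Sigma_k-\rho\Sigma_{k-1}\quad(k\ge1).\tag{A.3}$$
Since $L^\star-L_{k+1}=(G_{k+1}-G_k)/\mu_k$, recovery follows from a bound on $G_k$.

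For an $n\times m$ matrix $W$, write $\widehat W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ for its symmetric dilation. Set
$$P=\operatorname{diag}(UU^\top,VV^\top),\qquad Q=I-P,$$
$$\mathcal P_\perp W=(I-UU^\top)W(I-VV^\top),\qquad\mathcal P_TW=W-\mathcal P_\perp W.$$
The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

Call a norm $N$ on $\mathbb R^{n+m}$ **admissible** if $\|Px\|\le N(x)\le\|x\|$ for all $x$. The Euclidean norm is one example. Let $N(W)$ be the operator norm of $\widehat W$ induced by $N$. An induced norm bounds the spectral radius, so $\|W\|\le N(W)$.

Call step $k$ **early** if $\bar\rho\mu_k\sigma_1\le1/2$, **late** if $\mu_k\sigma_r\ge24\bar\rho$, and **middle** otherwise. There are at most $K$ middle steps. Throughout,
$$s=\frac1{100\sqrt K}.$$

**Lemma 5.** *Let $N$ be admissible. Generate $G_j$ by (A.1) from $G_0=0$, using any matrices $W_0,\dots,W_k$ with $N(W_j)\le s$. Then:*

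*(a) $\|G_{k+1}\|\le1+s$ and $\operatorname{rank}\mathcal D_1(A_k)\le r$.*

*(b) $\widehat G_{k+1}=O_1^\top O_2$, where $\|O_ix\|^2\le\frac32N(x)^2$ for all $x$ and $i=1,2$.*

*(c) If step $k$ is early, then $G_{k+1}=t_{k+1}L^\star$.*

*(d) If step $k$ is late, then*
$$G_{k+1}=UV^\top+\mathcal P_\perp G_k-\mathcal P_TW_k+R_k,\qquad\|R_k\|_F\le\frac{60\sqrt r}{\mu_k\sigma_r}.$$

*Proof.* Thresholding commutes with dilation. We work with the dilations and omit the hats, so that $L^\star$ has rank $2r$ and range projector $P$. The bound $\|G_j\|\le1+s$ is immediate from (A.1).

Let $\Phi_j$ be the spectral projector of $A_j$ for the eigenvalues of modulus greater than one. Let $H_j=h(A_j)$, where $h(z)=(1-1/|z|)_+$ and $h(0)=0$. Then
$$0\preceq H_j\preceq\Phi_j,\qquad\mathcal D_1(A_j)=H_jA_j.$$
We prove by induction that, for $j\le k+1$,
$$\|G_jQx\|\le N(x)/5\qquad\text{for all }x.\tag{A.4}$$

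*Consequences of (A.4) at an index $j\le k$.* First, $\|A_jQ\|\le1/5+s<1$. Thus at most $2r$ singular values of $A_j$ exceed one, which gives (a).

Next, $N(Qx)\le N(x)+\|Px\|\le2N(x)$. Put $\phi=\sup_{x\ne0}\|\Phi_jx\|/N(x)$. Since
$$\|\Phi_jQx\|\le\|\Phi_jA_jQx\|\le(1/5+2s\phi)N(x),$$
we have $\phi\le6/5+2s\phi$, and so $\phi\le3/2$.

Fix $x$ with $N(x)\le1$ and set
$$q=Qx,\qquad g_j=G_jq,\qquad u_j=\Phi_jW_jq,\qquad v_j=g_j+u_j.$$
Then $\|u_j\|\le3s$ and $\|v_j\|\le0.23$. Because $L^\star q=0$, equation (A.1) gives
$$g_{j+1}=g_j-H_jv_j.\tag{A.5}$$

*Early steps.* If $G_j=t_jL^\star$, then $\|A_j\|\le t_{j+1}\sigma_1+s<1$. Hence $H_j=0$ and $G_{j+1}=t_{j+1}L^\star$. This proves (c) and gives $g_{j+1}=0$.

*Middle steps.* Expand (A.5), using $g_j=v_j-u_j$ and $H_j^2\preceq H_j$:
$$\|g_{j+1}\|^2\le\|g_j\|^2-v_j^\top H_jv_j+2u_j^\top H_jv_j
\le\|g_j\|^2-\tfrac12v_j^\top H_jv_j+2\|u_j\|^2.$$
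Summing over the middle steps up to $j$ yields
$$\|g_{j+1}\|^2+\tfrac12\sum_{i\le j}v_i^\top H_iv_i\le18Ks^2=0.0018.\tag{A.6}$$
In particular, $\|g_{j+1}\|\le0.05$.

*Late steps.* Put $\epsilon_j=3/(\mu_j\sigma_r)$. These numbers sum to at most $1/8$ over all late steps. The matrix
$$(I-H_j)\mu_jL^\star=\Pi(A_j)-(I-H_j)(G_j+W_j)$$
has norm at most $3$. Also, $A_j$ has $2r$ singular values of size at least $\mu_j\sigma_r-2\ge1/\epsilon_j$, and its other singular values are below one. These two facts give, respectively,
$$\|(I-H_j)P\|\le\epsilon_j,\qquad\|H_jQ\|\le\epsilon_j\|A_jQ\|\le\epsilon_j.\tag{A.7}$$
By (A.5), $Qg_{j+1}=Qg_j-QH_jv_j$ and $Pg_{j+1}=P(I-H_j)g_j-PH_ju_j$. Summing the first identity over the late steps, we obtain
$$\|Qg_{j+1}\|\le0.05+0.23/8,\qquad\|Pg_{j+1}\|\le0.2/8+0.03.$$
The two bounds add up to less than $1/5$. This completes the induction for (A.4).

*Proof of (b).* We have $QG_{k+1}Q=-\sum_{j\le k}Q\mathcal D_1(A_j)Q$. Splitting $G_{k+1}$ into blocks along $P$ and $Q$ therefore gives $-\mathsf C\preceq G_{k+1}\preceq\mathsf C$, where
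$$\mathsf C=(1+s+\tfrac15)P+5\,QG_{k+1}^2Q+\sum_{j\le k}Q(|A_j|-I)_+Q.$$
For $x$ as above, $\Phi_jA_jq=\Phi_jv_j$, and so
$$q^\top(|A_j|-I)_+q=v_j^\top H_j|A_j|^{-1}v_j,$$
with the inverse taken on the range of $\Phi_j$. This quantity is zero at early steps, at most $v_j^\top H_jv_j$ at middle steps, and at most $\epsilon_j\|v_j\|^2$ at late steps. By (A.6), its sum is at most $0.0036+0.23^2/8<0.02$. Hence
$$x^\top\mathsf Cx\le1.21+0.2+0.02<3/2.$$
The two-sided inequality implies $G_{k+1}=\mathsf C^{1/2}O\mathsf C^{1/2}$ for some $O$ with $\|O\|\le1$. Take $O_1=\mathsf C^{1/2}$ and $O_2=O\mathsf C^{1/2}$.

*Proof of (d).* Omit the index $k$. By (A.7), $\|(I-H)-Q\|\le2\epsilon$. Since $\Pi(A)Q=(I-H)AQ$, we get
$$\|\Pi(A)Q-Q(G+W)Q\|\le2\epsilon.$$

Split $P=P_++P_-$ and $\Phi=\Phi_++\Phi_-$ by the signs of the eigenvalues of $L^\star$ and $A$. The matrix $D=\Phi_+P_-$ satisfies $AD-D\mu L^\star=\Phi_+(G+W)P_-$. Therefore
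$$D=\int_0^\infty e^{-tA}\,\Phi_+(G+W)P_-\,e^{t\mu L^\star}dt,\qquad\|D\|\le\epsilon.$$
Moreover, $\Pi(A)+I=2\Phi_++(A+I)(I-\Phi)$, and $\|(I-\Phi)P\|\le\epsilon$ by (A.7). It follows that $\|\Pi(A)P_-+P_-\|\le4\epsilon$. In the same way, $\|\Pi(A)P_+-P_+\|\le4\epsilon$.

The matrix $P_+-P_-$ is the dilation of $UV^\top$, so the expansion in (d) holds with $\|R_k\|\le10\epsilon_k$. Returning to $n\times m$ matrices, $\mathcal P_\perp R_k=-\mathcal P_\perp\mathcal D_1(A_k)$ has rank at most $r$, and $\mathcal P_TR_k$ has rank at most $2r$. Thus $\|R_k\|_F\le10\sqrt{3r}\,\epsilon_k$, which proves (d). ∎

### A.2 The Proof of Recovery under Arbitrary Corruptions (Theorem 1)

*Proof.* Put $\theta_a=\sqrt{\nu r/n}$ for the first $n$ indices and $\theta_a=\sqrt{\nu r/m}$ for the last $m$. Let the unit ball of $N$ be the convex hull of the Euclidean unit ball and the vectors $\pm e_a/\theta_a$. Incoherence makes $N$ admissible, and $N(e_a)\le\theta_a$.

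If $W$ is supported on $\Omega$, then
$$N(W)\le\alpha\sqrt{nm}\,\|W\|_\infty.\tag{A.8}$$
It suffices to check the generators of the unit ball. For the Euclidean ball, $\|W\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. For a row index $i$,
$$N(\widehat We_i/\theta_i)\le\alpha m\|W\|_\infty\sqrt{n/m},$$
and column indices are symmetric. For an arbitrary $W$, the same argument gives (A.8) with $\alpha=1$.

We claim that, as long as all preceding steps satisfy the condition on $\mu_k$,
$$\|\Sigma_j\|_\infty\le2\lambda,\qquad\text{and outside }\Omega\text{ we have }S_j=0,\ \Sigma_j=t_jS^\star.\tag{A.9}$$
This holds for $j=0$. Assume it for $j\le k$, and let step $k$ satisfy the condition. For $j\le k$, equation (A.3) bounds the entries of $W_j$ on $\Omega$ by $6\rho\lambda$. Outside $\Omega$, we have $W_j=t_{j+1}S^\star$. Hence
$$N(W_j)\le\sqrt{nm}\,(6\rho\lambda\alpha+\bar\rho\mu_k\varsigma)\le s/2+s/2.$$
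Lemma 5 applies, and part (b) gives
$$\|G_{k+1}\|_\infty\le\frac{3\nu r}{2\sqrt{nm}}\le\lambda.\tag{A.10}$$
By (A.2), $\|\Sigma_{k+1}\|_\infty\le2\lambda$. Outside $\Omega$, the argument of the clipping map is $t_{k+1}S^\star+G_{k+1}$. Its entries there have modulus at most $(1/200+3\nu r/2)/\sqrt{nm}\le\lambda$. No clipping occurs at those positions, which proves (A.9) for $k+1$.

The rank and support statements follow from Lemma 5(a) and (A.9). The three error bounds follow by taking consecutive differences of $G_k$ and $\Sigma_k$ and dividing by $\mu_k$.

Finally, let $\varsigma=0$ and take $\Omega=\operatorname{supp}S^\star$. The increments $D_k=\Sigma_{k+1}-\Sigma_k$ are bounded and supported on $\Omega$. For large $k$, every entry of $\Omega$ is clipped to $\lambda\operatorname{sign}S^\star_{ij}$ in (A.2). Thus $D_k=-\mathcal P_\Omega(G_{k+1}-G_k)$. By Lemma 5(d) and (A.3),
$$G_{k+1}-G_k=-\mathcal P_T\big((1+\rho)D_{k-1}-\rho D_{k-2}\big)+o(1).$$
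The dilation of $\mathcal P_TW$ is $P\widehat W+\widehat WP-P\widehat WP$. The $(a,b)$ entry of each term has modulus at most $N(W)\theta_a\theta_b$. By (A.8), $\|\mathcal P_TW\|_\infty\le3\alpha\nu r\|W\|_\infty$ for $W$ supported on $\Omega$. Consequently,
$$\limsup_k\|D_k\|_\infty\le9\rho\alpha\nu r\,\limsup_k\|D_k\|_\infty.$$
The coefficient is less than one by (4.1). Hence $D_k\to0$, and $\mu_k(S_{k+1}-S_k)=\rho D_{k-1}-D_k\to0$. ∎

### A.3 The Proof of Recovery under Random Corruptions (Theorem 2)

Here $C$ denotes constants that depend only on $\rho$. We choose $c_0\le1/100$ small in terms of $\rho$, and then take $n$ large. Note that $K\le C\log2\kappa$, so
$$s\ge1/(C\sqrt{\log n}),\qquad\sqrt p\le C\sqrt{c_0}\,s.$$

We use four published inequalities.

- **(F1)** [21] Let a symmetric matrix of order $h$ have independent, symmetrically distributed entries on and above the diagonal, bounded by $b$. If its row sums of variances are at most $v$, its norm exceeds $3\sqrt v+z$ with probability at most $he^{-z^2/(Cb^2)}$.
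- **(F2)** [22] For Euclidean vectors $y_b$ and independent uniform signs $\varepsilon_b$, the norm of $\sum_b\varepsilon_by_b$ exceeds $z(\sum_b\|y_b\|^2)^{1/2}$ with probability at most $2e^{-z^2/2}$.
- **(F3)** [23] An $n\times n$ matrix with independent centered entries bounded by one has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$.
- **(F4)** [24] Let independent positive semidefinite matrices of order $h$ have norms at most $b$, and let the mean of their sum have norm $v$. For $z\ge v$, the norm of the sum exceeds $z$ with probability at most $h(ev/z)^{z/b}$.

Let $\Omega=\operatorname{supp}S^\star$, $s_0=s/(12\rho)$ and $\delta=n^{-1/4}$. For $t\ge0$, define
$$F_t=\operatorname{clip}(tS^\star),\qquad(\Omega_t)_{ij}=\mathbf 1\{t|S^\star_{ij}|\ge\lambda\},\qquad p_t=\mathbb E(\Omega_t)_{11}\le p,$$
$$\partial_t=\big\{(i,j):\ \big|\,t|S^\star_{ij}|-\lambda\,\big|\le\delta\lambda\big\}.$$

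**Lemma 6.** *With probability at least $1-n^{-5}$, the following statements hold.*

*(i) There is an admissible norm with $N(F_t)\le s_0$ for all $t$, and $N(e_a)\le\theta:=C\sqrt{\nu r\log n/n}$ for all $a$.*

*(ii) For all $t$, $\|\Omega_t-p_t\mathbf 1\mathbf 1^\top\|\le C\sqrt n$ and $|\partial_t|\le C(1+B)\delta n^2$.*

*(iii) For all $W$, $\|\mathcal P_\Omega\mathcal P_TW\|_F\le\|\mathcal P_TW\|_F/(12\rho)$.*

*Proof.* (i) Except with probability $n^{-10}$, every row and column of $\Omega$ has at most $2pn+C\log n$ positions. Condition on magnitudes $|S^\star_{ij}|$ with this property. The signs remain independent and uniform.

Order the nonzero entries by decreasing magnitude. Let $J_\ell$ be $\lambda\operatorname{sign}S^\star$ restricted to the first $\ell$ of them, with $J_0=0$. Every $F_t$ is a convex combination of the $J_\ell$. By (F1) and a union bound, except with probability $n^{-7}$,
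$$\max_\ell\|J_\ell\|\le C\big(\sqrt p+\sqrt{\log n/n}\big)\le s_0/2.$$

Consider a product $w=\widehat J_{\ell_1}\cdots\widehat J_{\ell_j}$ of length $j\ge0$. Its law and its norm are unchanged under conjugation by an independent diagonal matrix $\mathsf D$ of uniform signs $\varepsilon_b$. Also,
$$P\mathsf Dw\mathsf De_a=\varepsilon_a\sum_b\varepsilon_bw_{ba}Pe_b,\qquad\sum_bw_{ba}^2\|Pe_b\|^2\le\|w\|^2\nu r/n.$$
Apply (F2) with $z=C2^j\sqrt{\log n}$. There are at most $2n(n^2+1)^j$ choices of $(w,a)$ for each $j$. Summing the failure probabilities shows that, except with probability $n^{-7}$, all of them satisfy
$$\|Pwe_a\|\le\theta\,2^j\|w\|\le\theta s_0^j.$$

Let the unit ball of $N$ be the closed convex hull of the Euclidean unit ball and all vectors $\pm we_a/(\theta s_0^j)$. This set is bounded, and the last display makes $N$ admissible. The empty product gives $N(e_a)\le\theta$. Each $\widehat J_\ell/s_0$ maps the generators into the unit ball. Hence $N(J_\ell)\le s_0$, and so $N(F_t)\le s_0$.

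(ii) The function $p_t$ is continuous and monotone. Choose at most $n+2$ points of $[0,\infty]$, including the endpoints, at which consecutive values differ by at most $1/n$. Here $\Omega_\infty$ is the indicator of $\Omega$. By (F3), the norm bound holds at all these points.

For consecutive points $t'\le t\le t''$, we have $0\le\Omega_t-\Omega_{t'}\le\Omega_{t''}-\Omega_{t'}$ entrywise. The spectral norm is monotone on nonnegative matrices, so the bound extends to all $t$ with a larger $C$.

In particular, $\Omega_t$ contains $p_tn^2\pm Cn^{3/2}$ ones. Every position in $\partial_t$ is a one of $\Omega_{t/(1-\delta)}-\Omega_{t/(1+2\delta)}$. The corresponding probabilities differ by at most $B\log\frac{1+2\delta}{1-\delta}\le CB\delta$. This gives the second bound.

(iii) The operator $\mathcal P_T\mathcal P_\Omega\mathcal P_T$ is a sum of independent positive semidefinite operators, one for each position. Each has norm at most $\|\mathcal P_T(e_ie_j^\top)\|_F^2\le2\nu r/n$, and the mean of the sum is $p\mathcal P_T$. Apply (F4) with $h=n^2$ and $z=(12\rho)^{-2}\ge e^2p$. ∎

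The next lemma says that (A.2) has no memory at positions where $G$ has stayed small. Define
$$\Psi_t(G)=\mathcal P_\Omega\big(\operatorname{clip}(tS^\star+G)-G\big),\qquad\tau=1/(3\bar\rho).$$
The map $\Psi_t$ acts entrywise and is 1-Lipschitz in each entry.

**Lemma 7.** *Fix a position, and let $g^*$ be the largest modulus of $G_0,\dots,G_k$ there. At this position, $\Sigma_k-\Psi_{t_k}(G_k)$ vanishes if $g^*\le\tau\lambda$, and otherwise has modulus at most $(1+2/\tau)g^*$.*

*Proof.* By (A.2), the modulus is always at most $2\lambda+g^*$. This gives the second statement.

Suppose that $g^*\le\tau\lambda$. Write $z$, $g_j$, $y_j$ for the entries of $S^\star$, $G_j$, $\Sigma_j$. If $z=0$, induction gives $y_j=0$. By symmetry it remains to treat $z>0$, for which the claim is
$$y_j=\min\{t_jz,\ \lambda-g_j\}.$$
This holds for $j=0$. If it holds for some $j<k$, then $y_j\ge0$, and (A.2) gives $y_{j+1}=\min\{y_j+\mu_jz,\ \lambda-g_{j+1}\}$.

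If $y_j=t_jz$, the claim follows for $j+1$. Otherwise $t_jz>y_j=\lambda-g_j\ge2\lambda/3$, so $\mu_jz\ge t_jz/\bar\rho\ge2\tau\lambda$. Hence
$$t_{j+1}z\ge y_j+\mu_jz\ge\lambda-g_{j+1},$$
and both minima equal $\lambda-g_{j+1}$. ∎

*Proof of Theorem 2.* Fix an outcome on which Lemma 6 holds. The rest of the argument is deterministic and applies to every permitted $\mu_0$.

**Step 1: a reference trajectory.** Start from $\bar G_0=0$ and $\bar W_0=W_0$. Since $\mu_0\|S^\star\|_\infty\le\lambda$, we have $W_0=F_{t_1}$. Generate barred variables by (A.1) and (A.3), replacing (A.2) by
$$\bar\Sigma_k=F_{t_k}-p_{t_k}\bar G_k.$$
Use the norm of Lemma 6(i). Whenever Lemma 5(b) holds for $\bar G_k$, it gives $\|\widehat{\bar G}_kx\|\le\frac32N(x)$, and therefore $N(\bar G_k)\le3/2$. By induction, for every $k$,
$$N(\bar\Sigma_k)\le s_0+\tfrac32p\le2s_0,\qquad N(\bar W_k)\le6\rho s_0=s/2.$$
Thus Lemma 5 applies to the whole reference trajectory. The entries of $\bar G_k$ are inner products of vectors with squared norms at most $\frac32\theta^2$. In particular,
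$$\|\bar G_k\|_\infty\le\tfrac32\theta^2\le\delta\lambda\le\tau\lambda/4.\tag{A.11}$$

**Step 2: its defect.** Put $\Delta_k=\Psi_{t_k}(\bar G_k)-\bar\Sigma_k$, and let $\circ$ denote the entrywise product. By (A.11), $\Psi_t(\bar G_k)$ equals $F_t-\Omega_t\circ\bar G_k$ outside $\partial_t$. On $\partial_t$, the entries differ by at most $3\theta^2$.

If $G_{ij}=\langle y_i,y'_j\rangle$, Schur's inequality states that $\|A\circ G\|\le\|A\|\max_i\|y_i\|\max_j\|y'_j\|$. Together with Lemma 6(ii), it gives
$$\|\Delta_k\|\le C\theta^2\sqrt n+3\theta^2\sqrt{|\partial_{t_k}|}\le C\sqrt{1+B}\;\nu r\,n^{-1/8}\log n.$$
Since $\nu r\le n^{1/100}$, we obtain
$$\sqrt r\,\|\Delta_k\|\le\eta:=n^{-1/10}.\tag{A.12}$$

**Step 3: comparing the two trajectories.** Let $\Gamma_k=G_k-\bar G_k$ and
$$a_k=\max_{j\le k}\|\mathcal P_T\Gamma_j\|_F,\qquad
b_k=\sum_{j<k}\|\mathcal P_\perp(\Gamma_{j+1}-\Gamma_j)\|_F.$$
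We will prove by induction that
$$a_k+b_k\le n^{-c_0}.\tag{A.13}$$
It holds at $k=0$. Assume it at $k$. For $j\le k$,
$$\|\mathcal P_T\Gamma_j\|_\infty\le\sqrt{2\nu r/n}\;a_k\le\tau\lambda/4.$$
Let $\chi$ be the sum over $j<k$ of the entrywise absolute values of $\mathcal P_\perp(\Gamma_{j+1}-\Gamma_j)$. Then $\|\chi\|_F\le b_k$. By (A.11), the quantity in Lemma 7 satisfies $g^*\le\tau\lambda/2+\chi$ at each position. Wherever $g^*>\tau\lambda$, it follows that $g^*\le2\chi$. Lemma 7 therefore gives
$$\|\Sigma_j-\Psi_{t_j}(G_j)\|_F\le Cb_k\qquad(j\le k).$$
By Lemma 6(iii),
$$\|\Psi_{t_j}(G_j)-\Psi_{t_j}(\bar G_j)\|_F\le\|\mathcal P_\Omega\Gamma_j\|_F\le\frac{a_k}{12\rho}+b_k.$$
Combining these bounds with (A.3) and (A.12), we can write, for every $j\le k$,
$$W_j-\bar W_j=\Delta'_j+\Theta_j,\qquad
\sqrt r\,\|\Delta'_j\|\le3\rho\eta,\qquad
\|\Theta_j\|_F\le a_k/4+Cb_k.\tag{A.14}$$
For large $n$, this implies $\|W_j\|\le s$. Lemma 5, with the Euclidean norm, now applies to the true trajectory through step $k$.

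**Step 4: the initial steps.** Let $k_1$ be the first index with $\mu_{k_1}\sigma_r\ge n^{3c_0}$, and suppose that $k<k_1$. If step $k$ is early, Lemma 5(c) gives $a_{k+1}=b_{k+1}=0$.

Otherwise, put $D=\mathcal D_1(A_k)-\mathcal D_1(\bar A_k)=\Gamma_k-\Gamma_{k+1}$. Its rank is at most $2r$. The proximal map $\mathcal D_1$ is firmly nonexpansive, so
$$\|D\|_F^2\le\langle D,\ \Gamma_k+\Theta_k+\Delta'_k\rangle
\le\|D\|_F\big(\|\Gamma_k\|_F+\|\Theta_k\|_F+\sqrt{2r}\,\|\Delta'_k\|\big).$$
Hence, for a constant $C_1\ge2$ depending only on $\rho$,
$$a_{k+1}+b_{k+1}+\eta\le C_1(a_k+b_k+\eta).$$
The number of steps before $k_1$ that are not early is at most
$$1+\frac{\log(2\bar\rho\kappa n^{3c_0})}{\log\rho}\le\frac{5c_0\log n}{\log\rho}.$$
Choosing $c_0\le\log\rho/(100\log C_1)$ gives
$$a_{k+1}+b_{k+1}\le n^{1/20}\eta\le n^{-2c_0}.$$
This proves (A.13) at $k+1$.

**Step 5: the remaining steps.** Suppose that $k\ge k_1$. This step is late. Subtracting the two expansions in Lemma 5(d) gives
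$$\mathcal P_\perp(\Gamma_{k+1}-\Gamma_k)=\mathcal P_\perp(R_k-\bar R_k),$$
$$\mathcal P_T\Gamma_{k+1}=-\mathcal P_T(W_k-\bar W_k)+\mathcal P_T(R_k-\bar R_k).$$
The remainders satisfy
$$\sum_{j=k_1}^k\|R_j-\bar R_j\|_F\le C\sqrt r\,n^{-3c_0}\le n^{-2c_0}.$$
Thus $b_{k+1}\le2n^{-2c_0}$. By (A.14) and $\|\mathcal P_TW\|_F\le\sqrt{2r}\|W\|$,
$$\|\mathcal P_T\Gamma_{k+1}\|_F\le a_k/4+C_2n^{-2c_0},$$
where $C_2\ge1$ depends only on $\rho$. Since $a_{k_1}\le n^{-2c_0}$, this recursion keeps $a_{k+1}\le2C_2n^{-2c_0}$. For large $n$, (A.13) again holds at $k+1$.

The induction is complete, so Lemma 5(a) holds for the true trajectory at every step. It gives $\operatorname{rank}L_{k+1}\le r$ and
$$\mu_k\|L_{k+1}-L^\star\|=\|G_{k+1}-G_k\|\le2+2s\le3.\qquad∎$$

### A.4 The Proof of Feature and Label Recovery (Corollary 3)

*Proof.* The matrices $L^\star=X[I,\ \omega Z]$ and $X$ have the same column space, and
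$$XX^\top\preceq L^\star L^{\star\top}\preceq(1+1/d)XX^\top.$$
Hence the condition number of $L^\star$ is at most $2\kappa$.

For a column $Xz$ of $L^\star$, the corresponding row of its right singular vector matrix has squared norm
$$(Xz)^\top(L^\star L^{\star\top})^\dagger Xz\le z^\top X^\dagger Xz.$$
This is at most $\nu r/d$ for a feature column, and at most $\omega^2\|Z\|^2\le1/d$ for a label column. Since $m=d+c\le2d$, the matrix $L^\star$ is $2\nu$-incoherent.

A wrong label changes two entries, so each row of $S^\star$ has at most $\alpha d+2\le2\alpha m$ nonzero entries. For small $c_1$, Theorem 1 applies with parameters $(2\nu,2\alpha,2\kappa)$ and $\varsigma=0$. Its entrywise bound gives statements 1 and 2.

Finally, $X_k\to X$ and $\operatorname{rank}X_k\le r$. Thus $X_k$ eventually has rank $r$, and $X_k^\dagger\to X^\dagger$. It follows that $X_k^\dagger Y_k\to X^\dagger XZ$, which proves statement 3. ∎

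### A.5 The Proof of the Failure Example (Proposition 4)

*Proof.* Since $\lambda<1$, the function $|M-S|+\lambda|S|$ is minimized only at $S=M$.

Let $k$ be the first index with $t_{k+1}M>\lambda$. Neither threshold is exceeded before step $k$, so $S_j=0$ for $j\le k$. Also, $\mu_k>\lambda/(\bar\rho M)$.

The updates give $\mu_j(S_{j+1}-S_j)=\Pi(A_j)-\Lambda_{j+1}$. If $S_{j+1}>0$, then $\Lambda_{j+1}=\lambda$, and so $S_{j+1}\le S_j+(1-\lambda)/\mu_j$. Summing from step $k$ yields
$$\sup_jS_j\le\frac{(1-\lambda)\bar\rho}{\mu_k}\le\frac{(1-\lambda)\bar\rho^2}{\lambda}\,M<M.\qquad∎$$
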